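# A Pebbling Lower Bound for Programs Verified by Linearization and Linear Termination Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Angelis, Fioravanti, Pettorossi, and Proietti verify an imperative program against a recursive specification by linearizing a set of constrained Horn clauses and solving it in linear arithmetic (*LA*). We prove a limit on their method that persists when both the program and the unfolding strategy may be changed. We first show that the method needs a separate termination proof, and so we consider programs that terminate from every state of some *LA*-definable invariant. For every *LA*-definable, well-founded pattern of non-nested recursive calls, we construct a specification such that every program of this kind verified against it has at least as many variables as the pebbling number of the call graph. The specification has one auxiliary procedure, a Fibonacci loop. The bound holds for linearization and for every other schedule of its unfolding steps that does not branch on the results of the runs. It is tight up to an additive constant for pyramids and complete binary trees. For recurrences with constant offsets it gives a dichotomy: all specifications with given offsets have a verifiable program of this kind if and only if the offsets are parallel.

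**Keywords:** Program verification, Constrained Horn clauses, Linearization, Pebble game, Lower bounds.

## 1 Introduction

A common way to prove that an iterative program computes a recursively defined function is to show that its results obey the defining equations. De Angelis, Fioravanti, Pettorossi, and Proietti (2015), henceforth DFPP, automate this argument by using constrained Horn clauses. They substitute the program for the function in each equation, which gives a goal about several runs of the program. Their *linearization* transformation, LIN, advances these runs together, and a solver then looks for a model definable in linear arithmetic (*LA*). In this way they verify the usual Fibonacci loop, although the Fibonacci function is not *LA*-definable.

When the method fails, there are two natural remedies. One may schedule the runs differently, as much later work does, or one may rewrite the program. The second remedy looks very powerful, because a fixed number of integer variables can encode any table of intermediate results. In this paper we prove a limit on the two remedies combined.

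First, we show that the soundness theorem of DFPP needs a termination hypothesis. We therefore consider *LA-terminating* programs, which terminate from every state in some *LA*-definable superset of their reachable states. This class includes every program proved terminating by an *LA* invariant and a ranking function of any kind.

Then, we generalize LIN by allowing arbitrary unfolding steps, case splits on the states of the runs, and constraints in definitions. We do not allow case splits on the future results of the runs, or rules that duplicate atoms.

Next, we prove our main result. To every scheme of non-nested recursive calls we attach an explicit specification. An *LA*-terminating program verified against it by generalized linearization needs as many variables as are needed to pebble the call graph. Paterson and Hewitt (1970) obtained bounds of this kind for uninterpreted programs. Over the integers their bound fails for *computing* a function, because of coding. We show that it holds for *verifying* the computation in the above sense.

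Finally, we give matching upper bounds. A triangular table of height $R$ requires $R+\Theta(1)$ variables. Among recurrences with constant offsets, the one-dimensional ones, such as that of Fibonacci, are exactly those that always have a verifiable *LA*-terminating program.

Section 2 describes the verification method, Section 3 proves the lower bound, and Section 4 shows its tightness. Section 5 discusses related work. Proofs not given in the text are in the Appendix.

## 2 Verifying Recursive Specifications by Linearization

A set of integer tuples is *LA-definable* if it is first-order definable in $(\mathbb Z,+,<)$. Every such set is a finite union of *linear sets* $b+\mathbb Nv_1+\dots+\mathbb Nv_j$, where $b$ and the *periods* $v_i$ are integer vectors (Ginsburg and Spanier 1966).

A set of clauses is *LA-solvable* if it has a model in which every predicate is *LA*-definable. DFPP use quantifier-free solutions. Allowing quantifiers, as De Angelis et al. (2018) do, only strengthens our lower bound.

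### 2.1 Programs and Goals

Programs are deterministic and have integer variables, linear assignments, and linear tests. Some variables hold the input and the others are initially constant. After the removal of the interpreter described by DFPP, a program with $m$ variables is a finite set of clauses of the forms

$$p(X,Y)\leftarrow c(X),\ q(g(X),Y) \qquad\text{and}\qquad p(X,Y)\leftarrow c(X),\ Y=g(X).$$

Here $X$ is a tuple of at most $m$ *state arguments*, $Y$ is the *result argument*, and $g$ is affine. The guards $c$ of each predicate are mutually exclusive. The entry predicate is $r_{\mathit{prog}}$. We omit the final values of the other variables, which LIN discards at its first folding.

A *state* is either an expression $p(z)$, where $z$ gives values to the state arguments, or a *final state* $\mathit{out}(y)$. A *step* applies one clause. If the run from a state $\sigma$ ends in $\mathit{out}(y)$, we write $\mathit{res}(\sigma)=y$.

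Let a specification define a function $f$ on the inputs that satisfy a precondition. DFPP translate each clause $f(X,Y)\leftarrow \mathit{Body}$ into the goal

$$\mathit{false}\leftarrow Y\neq Z,\ r_{\mathit{prog}}(X,Z),\ \mathit{Body}[f:=r_{\mathit{prog}}].$$

The set *PC* consists of these goals, the clauses of the program, and the clauses of the auxiliary predicates. DFPP also split $Y\ne Z$ into two inequalities. This makes no difference to LIN, whose definitions contain no constraints, and we keep each goal whole.

All goals in this paper can be written in the form

$$\mathit{false}\leftarrow \mathit{in}(X_1,\dots,X_l),\ \mathit{bad}(Y_1,\dots,Y_l),\ p_1(X_1,Y_1),\dots,p_l(X_l,Y_l),$$

where *in* and *bad* are *LA* formulas. An *initial tuple* is a tuple of states $(p_1(x_1),\dots,p_l(x_l))$ whose arguments satisfy *in*.

### 2.2 The Need for a Termination Proof

Suppose that the program terminates on all inputs satisfying the precondition. For the specifications considered here, the satisfiability of *PC* then implies correctness, by induction along the recursive calls.

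Theorem 1 of DFPP claims partial correctness without this hypothesis. However, step (8) of its proof needs the program to terminate on the arguments of the recursive calls. Let us say that LIN *accepts* a program if it transforms *PC* into an *LA*-solvable set, which implies that *PC* is satisfiable.

**Theorem 1 (Termination Is Needed).** For the Fibonacci specification of DFPP:

1. LIN accepts a program that is not partially correct.
2. No recursively enumerable set of partially correct programs contains all the terminating programs accepted by LIN.

Thus, every sound and effective repair loses some terminating programs. The natural repair is to prove termination as well, with invariants from the same constraint language.

**Definition 1 (LA-Termination).** A program is *LA-terminating* if there is an *LA*-definable set $T$ of states such that: (i) $T$ contains every state reachable from an input satisfying the precondition, and (ii) the run from every state in $T$ reaches a final state.

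No restriction is placed on how (ii) is established.

### 2.3 SLIN: Scheduled Linearization

The following nondeterministic transformation uses the unfolding, definition, and folding rules of Etalle and Gabbrielli (1996).

> *Input*: the clauses *LCls* of the program and of the auxiliary predicates, and the goals *Gls*.
>
> *Output*: a set *TransfCls* of linear clauses.
>
> INITIALIZATION: *NLCls* := *Gls*; *TransfCls* := *LCls*.
>
> *While* *NLCls* is nonempty, remove a clause $C$ from it and do the following.
>
> UNFOLDING: Build a finite tree with root $C$, with at least one unfolding on each branch, by the following operations.
> - Unfold one atom using *LCls*.
> - Split $H\leftarrow c,G$ into $H\leftarrow c\wedge e,G$ and $H\leftarrow c\wedge\neg e,G$, where $e$ is an *LA* formula in the state arguments of $G$.
>
> DEFINITION & FOLDING: Discard the leaves with unsatisfiable constraints. Fold every other leaf $H\leftarrow c,G$ with nonempty $G$ into $H\leftarrow c,\mathit{newp}(V)\vartheta$. Use for this an old or new definition $\mathit{newp}(V)\leftarrow e,G'$ such that $G=G'\vartheta$, up to order, and $c$ entails $e\vartheta$.
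>
> Add the new definitions to *NLCls*. Add the folded leaves and the leaves without atoms to *TransfCls*.

*Figure 1. SLIN: The scheduled linearization transformation.*

A program is *verifiable* against a specification if some terminating execution of SLIN has an *LA*-solvable output. On goals with at least two atoms, such as those of Sections 3 and 4, LIN is one execution of SLIN. It unfolds each atom once, never splits, and puts no constraints in definitions.

The lower bound uses only the following consequence of verifiability.

**Definition 2 (LA-Alignment).** An *LA-alignment* for a goal is an *LA*-definable set $I$ of $l$-tuples of states such that:

(A1) if $(\sigma_1,\dots,\sigma_l)\in I$ and all the $\sigma_i$ terminate, then $\mathit{bad}(\mathit{res}(\sigma_1),\dots,\mathit{res}(\sigma_l))$ is false;

(A2) if all the runs from an initial tuple terminate, then they can be interleaved to completion, one step of one run at a time, so that every tuple visited is in $I$.

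The interleaving in (A2) need not be definable, or even computable.

**Lemma 1.** If a program is verifiable, then every goal has an *LA*-alignment.

## 3 A Lower Bound on the Number of Variables

### 3.1 Recursion Schemes and Pebbling

**Definition 3 (Scheme and Interpretation).** A *scheme* is a set $\mathit{Dom}\subseteq\mathbb N^s$ of *nodes*, partitioned into finitely many *LA*-definable *cases*. Each case comes with $k\ge0$ integer affine maps $g_1,\dots,g_k$ from that case into *Dom*. The *children* of a node $x$ in that case are $g_1(x),\dots,g_k(x)$. The resulting *call graph* must have no infinite path.

An *interpretation* consists of a program *aux* that terminates from every state, and of *gates* $h_k:\mathbb Z^{k+1}\to\mathbb Z$ computed by loop-free programs. It gives a specification with one clause for each case $c$:

$$f(X,P,Y)\leftarrow c(X),\ Y=h_k(A,Y_1,\dots,Y_k),\ \mathit{aux}(X,P,A),\ f(g_1(X),P,Y_1),\dots,f(g_k(X),P,Y_k).$$

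Here $P$ is a tuple of integer parameters, and the precondition is $X\in\mathit{Dom}$.

The graph of a gate is a disjunction of linear constraints, the clauses for *aux* are linear, and $f$ is total and functional. Hence these are functional Horn specifications in the sense of DFPP.

**Example 1.** Nonzero *offsets* $d_1,\dots,d_k\in\mathbb N^s$, with $k\geq1$, define a scheme on $\mathbb N^s$. A node $x$ has children $x-d_1,\dots,x-d_k$ if all of them are in $\mathbb N^s$, and it has no children otherwise. The *Fibonacci scheme* has offsets $1$ and $2$. The *Pascal scheme* has offsets $(1,0)$ and $(0,1)$.

The *pyramid* of height $R$ is the finite scheme with nodes $(i,j)$, for $i+j\le R$, in which $(i,j)$ has children $(i+1,j)$ and $(i,j+1)$ when $i+j<R$. The *complete binary tree* of height $R$ has nodes $1\le x<2^{R+1}$, and $x$ has children $2x$ and $2x+1$ when $x<2^R$. □

A *pebbling* of a node $x$ is a sequence of sets of nodes that starts with $\emptyset$ and ends with a set containing $x$. Each set $S$ is followed by a subset of $S\cup\{v\}$, for some node $v$ all of whose children are in $S$. The *pebbling number* $\mathit{peb}(x)$ is the least possible size of the largest set in such a sequence.

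**The hard interpretation.** The parameters are $P=(B,U,V)$, and the gates are

$$h_k(y_0,\dots,y_k)=\max(y_0,0)+\sum_{i}y_i+\sum_{i<j}\max(y_i,y_j).$$

The program *aux* is the Fibonacci loop, driven by a counter with $s+1$ digits. The third clause below has one instance for each $i=1,\dots,s$.

```
aux(X1,..,Xs,B,U,V,A)  :- loop(B,X1,..,Xs,B,U,V,A).
loop(C0,..,Cs,B,U,V,A) :- C0>=1, loop(C0-1,C1,..,Cs,B,U+V,U,A).
loop(C0,..,Cs,B,U,V,A) :- C0=<0,..,C(i-1)=<0, Ci>=1,
                          loop(C0,..,C(i-2),B,Ci-1,C(i+1),..,Cs,B,U,V,A).
loop(C0,..,Cs,B,U,V,A) :- C0=<0,..,Cs=<0, A=U.
```

It terminates from every state, because the positive parts of $(C_s,\dots,C_0)$ decrease lexicographically. For $B\ge1$ and $x\in\mathbb N^s$, it applies the *Fibonacci step* $M(u,v)=(u+v,u)$ exactly

$$\mathit{len}(x)=B+x_1B+\dots+x_sB^s$$

times to $(U,V)$, and returns the first component.

**Theorem 2 (Pebbling Lower Bound).** Consider any scheme with the hard interpretation, and let *prog* be an *LA*-terminating program with $m$ variables. If every goal has an *LA*-alignment, and in particular if *prog* is verifiable, then $m\ge \mathit{peb}(x)$ for every node $x$.

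### 3.2 Proof of the Lower Bound

The alignments induce an order of evaluation, and hence a pebbling. At its worst moment, many values are waiting to be combined with results that are not yet available. We choose inputs for which *LA* sees no relation among the waiting values. If there are more than $m$ of them, they can be changed without changing the state of the topmost run. The maxima in the gates then show that this change affects the result of that run, which is impossible.

Fix a node $x_0$, let $p=\mathit{peb}(x_0)$, and assume that $p>m$. In particular, $p\ge2$. Let $\varphi=(1+\sqrt5)/2$, and let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. The first component of $M^j(1,0)$ is $F_{j+1}$.

**Step 1: Aligning all the calls.** Unfold the call graph below $x_0$ into a finite tree. We refer to its vertices as *calls*, and write $x(\pi)$ for the node of a call $\pi$. The subtree of a call includes the call itself. Given $P$, each call has a *main run*, of *prog*, and an *auxiliary run*, of *aux*, both on input $(x(\pi),P)$.

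For a family $a=(a_\pi)$ of reals, define

$$\mathit{val}_\pi=h_k(a_\pi,\mathit{val}_{\pi1},\dots,\mathit{val}_{\pi k}),$$

where $\pi1,\dots,\pi k$ are the children of $\pi$. Let $\Phi(a)$ be the value at the root.

A *snapshot* assigns to each call a state $\sigma_\pi$ of *prog* and a state $\alpha_\pi$ of *aux*. These states need not be reachable. The snapshot is *good* if, for every $\pi$, the state $\sigma_\pi$ is in the set $T$ of Definition 1, and $(\sigma_\pi,\alpha_\pi,\sigma_{\pi1},\dots,\sigma_{\pi k})$ is in the alignment for the case of $x(\pi)$. The set of good snapshots is *LA*-definable and has two properties.

(G1) In a good snapshot, $\mathit{res}(\sigma_{\mathit{root}})=\Phi\big((\mathit{res}(\alpha_\pi))_\pi\big)$.

(G2) For every $P$, all the main and auxiliary runs can be interleaved to completion so that every snapshot visited is good.

Property (G1) follows from (A1) by induction on the tree, since all the states in a good snapshot terminate.

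For (G2), take by induction an interleaving for the subtree of each child of the root, and follow the interleaving that (A2) gives for the root. Whenever it asks for a step of the main run of a child, continue the interleaving of that child's subtree up to and including that step. At the end, complete the interleavings of the subtrees. The inserted steps do not change the tuple of the root.

**Step 2: Choosing the inputs and the moment.** Let $n$ be so large that $B=2n$ exceeds every coordinate of every node in the tree. The numbers $\mathit{len}(x)$ of these nodes are then distinct positive multiples of $2n$. Let $L$ be their maximum plus $n$, and put

$$(U,V)=M^{-L}(1,0).$$

This is a pair of integers because $\det M=-1$.

Follow the interleaving of (G2). At any moment, let $t_\pi$ be the number of Fibonacci steps made by the auxiliary run of $\pi$, and let $r_\pi=\mathit{len}(x(\pi))-t_\pi$ be the number that remain. A call is *ripe* if $r_\rho\le n$ for every $\rho$ in its subtree. Initially no call is ripe, and eventually all are.

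List the calls in the order in which they become ripe, with children before parents. For a prefix $D$ of this list, let $S(D)$ be the set of nodes of the calls in $D$ that have no parent in $D$. When a call $\pi$ is added to $D$, the children of $x(\pi)$ are in $S(D)$, and the new set is contained in $S(D)\cup\{x(\pi)\}$. Hence these sets form a pebbling of $x_0$, and some prefix has $|S(D)|\ge p$.

Fix such a prefix $D$, and stop the interleaving at the step at which its last call becomes ripe. From now on, $t_\pi$ and $r_\pi$ refer to this *selected snapshot*. We have the following facts.

(a) $D$ is closed under descendants, and it contains calls $\pi_1,\dots,\pi_p$ with distinct nodes and with parents outside $D$.

(b) If $\pi,\rho\in D$ have different nodes, then $|t_\pi-t_\rho|\ge n$.

(c) Every call outside $D$ has in its subtree a call $\rho$ with $r_\rho\ge n$.

For (a), note that the root is not in $D$, as $p\ge2$. Fact (b) holds because $0\le r_\pi,r_\rho\le n$, while the two lengths differ by at least $2n$. Fact (c) holds because a call outside $D$ was not ripe one step earlier.

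**Step 3: Passing to a cone.** We restrict $n$ to an infinite set on which:

- $D$, the calls $\pi_i$, and the predicate (or *out*) of each state in the selected snapshot are constant;
- each of the integers $r_\pi$ and $t_\pi-t_\rho$ is either constant or tends to infinity in absolute value.

Put two calls in the same *class* if $t_\pi-t_\rho$ is constant. Number the classes $1,\dots,Q$, and let $q(\pi)$ be the class of $\pi$. Let $t_q$ be the least $t_\pi$ in class $q$. Then $\delta_\pi=t_\pi-t_{q(\pi)}$ is a nonnegative constant. The exponents $e_q=L-t_q$ are at least $n$, and $|e_q-e_{q'}|\to\infty$ for $q\ne q'$.

Let $W$ be the set of integer triples $(\kappa,z,w)$, with $\kappa\ge0$ and $w=(w_1,\dots,w_Q)\in(\mathbb Z^2)^Q$, for which there is a good snapshot with the fixed predicates such that:

- $\kappa$ lists the state arguments, other than $U$ and $V$, of the non-final auxiliary states;
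- $z$ lists the integers in $\sigma_{\mathit{root}}$, of which there are at most $m$;
- each $\alpha_\pi$ holds the pair $M^{\delta_\pi}w_{q(\pi)}$ or, if it is final, the first component of that pair.

The set $W$ is *LA*-definable. The selected snapshot gives a point $(\kappa^n,z^n,w^n)\in W$ in which $w^n_q=M^{-e_q}(1,0)$ and all entries of $\kappa^n$ are at most $2n$.

For real $w$, let $a^n_\pi(w)$ be the first component of $M^{r_\pi+\delta_\pi}w_{q(\pi)}$, and let $\Psi_n(w)=\Phi(a^n(w))$. The function $\Psi_n$ is continuous and positively homogeneous. The counters $\kappa^n$ determine the numbers $r_\pi$ of remaining Fibonacci steps, and $z$ determines $\mathit{res}(\sigma_{\mathit{root}})$. Hence (G1) gives

$$(\kappa^n,z,w),\ (\kappa^n,z,w')\in W\ \Longrightarrow\ \Psi_n(w)=\Psi_n(w').\tag{1}$$

One of the linear sets that make up $W$ contains $(\kappa^n,z^n,w^n)$ for infinitely many $n$. We keep only those $n$. Let $\mathcal C$ be the real cone of pairs $(z,w)$ generated by the periods of this linear set whose $\kappa$-component is zero. Then, for every $n$,

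$$(z,w),\ (z,w')\in\mathcal C\ \Longrightarrow\ \Psi_n(w)=\Psi_n(w').\tag{2}$$

Indeed, suppose first that both points are $\mathbb N$-combinations of these periods. By (1), $\Psi_n(w^n+\lambda w)=\Psi_n(w^n+\lambda w')$ for all $\lambda\in\mathbb N$. We divide by $\lambda$ and let $\lambda\to\infty$. In general, the pairs of nonnegative coefficient vectors that give equal $z$-components form a rational polyhedral cone. Its rational points are dense in it, so (2) follows by homogeneity and continuity.

Let $\mathcal K$ be the projection of $\mathcal C$ on the $w$-coordinates. Every period has a nonnegative $\kappa$-component, because $\kappa\ge0$ on $W$. Thus, a period with nonzero $\kappa$-component is used at most $2n$ times in a representation of $(\kappa^n,z^n,w^n)$. It follows that $w^n$ is at distance $O(n)$ from $\mathcal K$.

**Step 4: Finding a direction that the program cannot see.** Let $\psi=-1/\varphi$. The matrix $M$ has eigenvectors $(\varphi,1)$ and $(\psi,1)$, with eigenvalues $\varphi$ and $\psi$, and

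$$M^{-e}(1,0)=\frac{\varphi^{-e}(\varphi,1)-(-\varphi)^{e}(\psi,1)}{\sqrt5}.$$

So $w^n$ is at bounded distance from the point $\bar w^n$ given by $\bar w^n_q=-(-\varphi)^{e_q}(\psi,1)/\sqrt5$.

Let $\ell$ be a nonzero rational linear form in $w$. Then $\ell(\bar w^n)=\sum_q\beta_q(-\varphi)^{e_q}$ for some constants $\beta_q$. They are not all zero, because $\psi$ is irrational. Since the exponents move apart, one summand dominates. Hence there is $\gamma>0$ such that

$$|\ell(\bar w^n)|\ge\gamma\varphi^n\quad\text{for all large } n.\tag{3}$$

The cone $\mathcal K$ is defined by finitely many inequalities $\ell\ge0$, with $\ell$ nonzero and rational. For each of them, $\ell(\bar w^n)\ge-O(n)$ by Step 3, and so $\ell(\bar w^n)>0$ by (3). Thus $\bar w^n$ is an interior point of $\mathcal K$ for all large $n$.

By a *term* we mean one of the quantities $a_\pi$ and $\mathit{val}_\pi$, viewed as a function of $w$ through $a=a^n(w)$. A term is *live* if it involves some $a_\rho$ with $r_\rho\to\infty$, and it is *dead* otherwise. A dead term does not depend on $n$, and it is linear on each region cut out by some finite set of rational hyperplanes through the origin.

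By (3), we can fix one point $w^*=\bar w^{n_0}$ and an open ball $\Omega\subseteq\mathcal K$, with center $w^*$ and radius $2\eta$, on which every dead term is linear. The point $w^*$ and the ball $\Omega$ stay fixed while $n$ continues to grow.

Let $\mathcal N=\{\omega:(0,\omega)\in\operatorname{span}\mathcal C\}$. Since $\mathcal K$ has an interior point, $\operatorname{span}\mathcal C$ has dimension at least $2Q$. Hence $\dim\mathcal N\ge2Q-m$. Moreover, for $w\in\Omega$, $\omega\in\mathcal N$, and all small $\varepsilon>0$,

$$\Psi_n(w+\varepsilon\omega)=\Psi_n(w)=\Psi_n(w-\varepsilon\omega).\tag{4}$$

To see this, write $(0,\omega)$ as the difference of two points $(z,w'+\omega)$ and $(z,w')$ of $\mathcal C$. For small $\varepsilon$, some point of $\mathcal C$ projects to $w-\varepsilon w'$. Add to it $\varepsilon$ times each of the two points, and apply (2). The same argument applies to $-\omega$.

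Let $u_q$ be the vector that equals $(1,0)$ in class $q$ and is zero elsewhere. Note that

$$a^n_\pi(u_{q(\pi)})=F_{r_\pi+\delta_\pi+1}\ge1.\tag{5}$$

By (b), the classes of $\pi_1,\dots,\pi_p$ are distinct. Since $p>m$, there is a nonzero vector

$$\omega=\xi_1u_{q(\pi_1)}+\dots+\xi_pu_{q(\pi_p)}\in\mathcal N.$$

Among the indices $i$ with $\xi_i\neq0$, choose one whose node $x(\pi_i)$ is lowest in the call graph. Every proper descendant of $\pi_i$ is in $D$, and its node differs from every $x(\pi_j)$ with $\xi_j\ne0$. By (b), $\omega$ vanishes on its class. On the other hand, $a^n_{\pi_i}(\omega)\ne0$ by (5). Gates are strictly increasing in each argument, and therefore

$$\mathit{val}_{\pi_i}\text{ is strictly monotone along }\omega,\text{ for every } n.\tag{6}$$

**Step 5: Deriving a contradiction.** We need two observations.

*Crossing.* Let $\tau$ be a live term, and let $\tau'$ be a dead term or the constant $0$. For all large $n$, there is $w\in\Omega$ with $\tau(w)=\tau'(w)$.

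Indeed, $M$ contracts the line spanned by $(\psi,1)$, so all terms are bounded at $w^*$, uniformly in $n$. Let $\tau$ involve $a_\rho$, with $r_\rho\to\infty$. The term $\tau$ is nondecreasing in every $a_\pi$, and it has slope at least $1$ in $a_\rho$. By (5), $\tau(w^*\pm\eta u_{q(\rho)})\to\pm\infty$. Since $\tau'$ is bounded on $\Omega$ independently of $n$, the intermediate value theorem gives $w$.

*Rigidity.* Let $\max(\tau,\tau')$ be a summand of the gate at some call, and let $w\in\Omega$ and $\varepsilon$ be as in (4). If $\tau(w\pm\varepsilon\omega)=\tau(w)=\tau'(w)$, then also $\tau'(w\pm\varepsilon\omega)=\tau'(w)$.

To prove this, put $\Delta g=g(w+\varepsilon\omega)+g(w-\varepsilon\omega)-2g(w)$. All terms and all summands of gates are convex in $w$, so they have $\Delta\ge0$. The value of each child is a summand of the value of its parent, and $\Delta\Psi_n=0$ by (4). Hence $\Delta$ vanishes on every summand of every gate. Now $\Delta\max(\tau,\tau')=0$ gives $\tau'(w\pm\varepsilon\omega)\le\tau'(w)$, and $\Delta\tau'\ge0$ forces equality.

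Say that a term is *still* if, for all large $n$, it is constant on every segment of $\Omega$ parallel to $\omega$.

Every live term $a_\pi$ is still. Indeed, by Crossing it vanishes at some point of $\Omega$. Rigidity for the summand $\max(0,a_\pi)$ then gives $a^n_\pi(\omega)=0$.

Next we show, by induction from the leaves, that *if $\mathit{val}_\pi$ is live, then all the arguments of its gate are still*, and hence so is $\mathit{val}_\pi$. The live arguments are still, by the previous paragraph and the induction hypothesis, and there is at least one of them, say $\tau$. Let $\tau'$ be a dead argument. By Crossing, $\tau(w)=\tau'(w)$ at some $w\in\Omega$. By Rigidity, $\tau'(w+\varepsilon\omega)=\tau'(w)$ for small $\varepsilon$. As $\tau'$ is linear on $\Omega$, it is still.

By (a) and (c), the value of the parent of $\pi_i$ is live. Hence $\mathit{val}_{\pi_i}$ is still, which contradicts (6). Therefore $p\le m$. □

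## 4 Tightness of the Lower Bound

List the nodes of a finite scheme with children before parents. At each position, count the current node and the earlier nodes that have a parent later in the list. The largest count is the *width* of the list.

**Lemma 2** (Paterson and Hewitt 1970; Cook 1974). In the pyramid and in the complete binary tree of height $R$, the root has pebbling number $R+1$, and there is a list of width $R+1$.

**Theorem 3 (Matching Upper Bound).** Fix the dimension $s$, a bound on the number of children, and an interpretation. Every finite scheme with a list of width $w$ has a verifiable program with $w+O(1)$ variables that terminates from every state.

By Theorems 2 and 3, for the pyramid and the tree of height $R$ with the hard interpretation, the least number $m$ of variables of a verifiable *LA*-terminating program satisfies

$$R+1\le m\le R+O(1).$$

Thus, for these specifications, keeping a whole row of the pyramid in separate variables is optimal up to an additive constant.

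For infinite schemes, Theorem 2 may rule out every *LA*-terminating program. In the case of constant offsets we get a complete classification.

**Theorem 4 (Dichotomy for Constant Offsets).** For the scheme with offsets $d_1,\dots,d_k$, the following are equivalent:

1. The offsets are pairwise parallel.
2. Every interpretation has a verifiable *LA*-terminating program.
3. The hard interpretation has a verifiable *LA*-terminating program.

In particular, the Fibonacci scheme always has such a program, and the Pascal scheme with the hard interpretation has none. Yet each of the two requirements can be met separately.

**Theorem 5 (Both Hypotheses Are Needed).** For the Pascal scheme with the hard interpretation:

1. Some program computes $f$ and terminates from every state.
2. Some verifiable program computes $f$ and terminates on every input satisfying the precondition.

## 5 Conclusions and Related Work

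We have shown that scheduled linearization, combined with termination on an *LA* invariant, is subject to the pebbling number of the specification in the worst case. Coding can always reduce the number of variables. For our specifications, a program that goes below the pebbling number loses one of the two proofs.

The closest earlier limitation is Theorem 2 of DFPP. It concerns one program, before linearization. De Angelis et al. (2018) show that unfold/fold transformations preserve definable models. Shemer et al. (2019) and Itzhaky et al. (2024) infer a schedule together with an invariant, and give programs on which lockstep composition fails while another schedule succeeds. A composition–invariant pair of Shemer et al. over *LA* yields an *LA*-alignment, so Theorem 2 applies to it as well. Nagasamudram and Naumann (2021) study which proof rules capture a given class of alignments. All these works take the programs as given. We know of no earlier lower bound on the number of variables that ranges over both implementations and schedules.

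The pebble game is due to Paterson and Hewitt (1970), and the bound for pyramids is due to Cook (1974). In that setting a register holds one value by assumption, whereas our programs may encode data in any way. Moving along an unbounded direction of an invariant to obtain unreachable states, as in Step 3, is a familiar device; see, for instance, Monniaux (2026). The programs in our upper bounds are the classical ones obtained by tabulation and tupling (Cohen 1983; Pettorossi 1984). The program in Theorem 5(2) checks its own result, in the spirit of Blum and Kannan (1995).

Several questions remain open. Our proof does not cover strategies that branch on result arguments, for instance by scheduling the goals for $Y>Z$ and $Y<Z$ differently. Nor does it cover rules that duplicate atoms or use lemmas, or constraint languages richer than *LA*. For general call graphs there is a gap between the pebbling number and the least width. Finally, the proof uses an auxiliary predicate, and we do not know whether the binomial coefficients, specified by Pascal's rule alone, have a verifiable *LA*-terminating program.

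## Appendix

Fix a goal and an $l$-tuple $\sigma$ of states. A vector $y\in\mathbb Z^l$ is *admissible* for $\sigma$ if $\mathit{bad}(y)$ holds and every final $\sigma_i$ equals $\mathit{out}(y_i)$. We write $\sigma[y]$ for the conjunction of the atoms $p(z,y_i)$, one for each non-final $\sigma_i=p(z)$. Conjunctions are taken up to order.

*Proof of Lemma 1.* Let $\Sigma$ be a solution of the output of SLIN, and let $b$ bound the depths of all the unfolding trees. A goal or definition *rejects* a ground conjunction $G$ if it has a ground instance whose atoms are $G$, whose constraint is true, and whose head is false in $\Sigma$. The rejected conjunctions form an *LA*-definable set, which does not contain the empty conjunction.

Suppose that $C$ rejects a conjunction of atoms whose states terminate. Follow the tree of $C$, taking the true case at each split and the clause with the true guard at each unfolding. This branch depends only on the states, and not on the result arguments. It makes between $1$ and $b$ steps.

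Suppose also that each run that ends along the branch returns its result argument. Then the leaf has a ground instance with a true constraint and the same false head, whose atoms are the advanced atoms. Since $\Sigma$ is a solution, the leaf has atoms, and the atom introduced by folding is false in $\Sigma$. Hence the advanced conjunction is rejected by the definition used at that leaf.

In particular, a conjunction in which every run returns its result argument is never rejected, by induction on the number of remaining steps.

Let $I_0$ be the set of tuples $\sigma$ such that $\sigma[y]$ is rejected for every admissible $y$. It is *LA*-definable. It satisfies (A1), because otherwise the vector of actual results would be admissible.

Now take an initial tuple with terminating runs. The goal rejects $\sigma[y]$ for all admissible $y$. The branch followed is the same for all of them. So, after between $1$ and $b$ steps, we reach a tuple $\sigma'$ such that $\sigma'[y]$ is rejected for every $y$ that is still admissible. The rejecting definition and the matching of its atoms to the runs are again the same for all such $y$, so we can repeat the argument.

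Since the runs are finite, eventually no vector is admissible. All later tuples are then in $I_0$, and we complete the runs in any order. The set $I$ of tuples reachable from $I_0$ in at most $b$ steps is *LA*-definable and satisfies (A2). It also satisfies (A1), because steps preserve results. □

For the upper bounds we use a converse. A *scheduler* is an *LA*-definable function that inspects the non-final components of a tuple and selects at least one of them to make a step.

**Lemma 3.** Suppose that each goal has a scheduler and an *LA*-definable set $J$ of tuples that contains the initial tuples, is closed under scheduled steps, and contains no tuple of final states satisfying *bad*. Then the program is verifiable. If the schedulers always select all the non-final components, then LIN accepts the program.

*Proof.* For each goal, and each way of marking its components with a predicate or as final, not all final, introduce a definition. It has one atom with fresh variables for each non-final component, and all these variables occur in its head. Its constraint says that the body is $\sigma[y]$, for some $\sigma\in J$ with that marking and some admissible $y$.

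Process each goal and each definition by splitting on the choice of the scheduler and unfolding the selected atoms. Every leaf with atoms can be folded, and every leaf without atoms has an unsatisfiable constraint. We get a solution by interpreting the new predicates as false and the old ones as true.

For LIN, let $E$ be the set of all conjunctions $\sigma[y]$ with $\sigma\in J$ and $y$ admissible, for any goal. It contains the instances of the goals, is closed under unfolding each atom once, and does not contain the empty conjunction. Interpret an old atom as true if it is not in $E$. Interpret $\mathit{newp}(V)$ as true if the body of its definition is outside $E$ for some values of the local variables. In LIN these variables occur neither in the head nor in the constraint of the clause being folded. Hence the three properties of $E$ show that all the output clauses hold. □

*Proof of Theorem 1.* Given a counter machine *CM*, with its initial configuration stored in extra variables, consider the following program with input $n\geq0$ and result $u$.

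```
u=1; v=0; e=0;
while (n>0) { t=u; u=u+v; v=t; n=n-1;
              if (CM has halted) e=e+1; else make one step of CM }
while (e==1 || e==2) { }
if (e>=3) u=0;
halt
```

If *CM* never halts, the program terminates and is correct. Otherwise it returns $0$ for all large $n$, and so it is not partially correct. We show that LIN accepts it in both cases.

The goals for inputs $0$ and $1$ involve finitely many states, and these runs can only return $1$.

For the recursive goal, call a triple *regular* if its states are at the head of the first loop, agree on all variables except $n$, have $e\geq 0$, and have $n$-values $j,j+1,j+2$ for some $j\ge0$. Let $J$ be the set of triples reachable in lockstep from initial or regular triples. Within a bounded number of steps, such a triple leads to a regular one, or to one whose components are all final or trapped in the empty loop. Hence $J$ is *LA*-definable.

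The three runs leave the first loop with values $u$, $u+v$, and $2u+v$, and their successive values of $e$ differ by at most $1$. If all three terminate, then their values of $e$ are all $0$ or all at least $3$. In both cases the results satisfy the Fibonacci equation. By Lemma 3, LIN accepts the program.

A halting machine gives Point 1. A set as in Point 2 would contain the program if and only if *CM* does not halt, and this property is not recursively enumerable. □

*Proof of Lemma 2.* We recall the classical argument. In a pebbling of the root, take the first set that meets every path from the root to a leaf. Some path avoids the previous set. The node just added lies on that path, and it must be the leaf, since its children were in the previous set.

At each of the $R$ inner nodes of the path, turn to the other child and keep that direction down to a leaf. These $R$ branches are disjoint from one another and from the path, and each must meet the set. So the set has at least $R+1$ nodes.

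For the lists, order the tree in postorder. Order the pyramid by decreasing $i+j$ and then by increasing $i$. Both lists have width $R+1$, and a list of width $w$ gives a pebbling with sets of size at most $w$. □

*Proof of Theorem 3.* The program has one block for each node $v$, in the order of the list. The block runs an inlined copy of *aux* on $(v,P)$, and applies the gate to its result and to the stored values of the children of $v$. If the input node is $v$, or if the block is the last one, it returns the new value. Otherwise it stores that value in a register that is no longer needed. Thus $w$ registers suffice, besides the inputs and the variables of *aux* and of the gates. The program terminates from every state.

For a goal, advance the main runs in lockstep. They agree on all variables except those holding the input node. The run for a child ends at the block of that child, and its result stays in a register of the parent's run until the parent's own block. There, advance the *aux* atom together with the inlined copy of *aux*, so that their states are equal. These equalities define a set $J$ as in Lemma 3. □

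*Proof of Theorem 4.* Point 2 trivially implies Point 3.

(3 ⇒ 1) Suppose that two offsets $d$ and $d'$ are not parallel, and let $x=R(d+d')+d_1+\dots+d_k$. The nodes $x-id-jd'$, for $i+j\le R$, are distinct and have children. They form a pyramid of height $R$ inside the call graph. A pebbling of $x$ restricts to a pebbling of this pyramid, so $\mathit{peb}(x)\ge R+1$. Since $R$ is arbitrary, Theorem 2 excludes every verifiable *LA*-terminating program.

(1 ⇒ 2) Write $d_i=\lambda_id$, with $d\in\mathbb N^s$ and positive integers $\lambda_i$, and let $\lambda$ be the largest $\lambda_i$. The following program, in which $y_1,\dots,y_\lambda$ are initially $0$, terminates from every state.

```
j=0;
while (x-d is in N^s) { x=x-d; j=j+1 }
while (j>=0) {
   a=aux(x,P);
   if (x-λd is in N^s) y=h_k(a,y_λ1,..,y_λk); else y=h_0(a);
   (y_1,..,y_λ)=(y,y_1,..,y_(λ-1));
   x=x+d; j=j-1 }
return y_1
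```

In each run, $x+jd$ remains equal to the input node. This invariant is linear, because $d$ is constant.

For the recursive goal, in the first loop advance the main runs with the largest $x$. After at most $\lambda$ iterations they all have the same $x$, and they continue in lockstep. They then agree on all variables except $j$, which is smaller by $\lambda_i$ in the $i$-th child than in the parent. Hence the result of that child is in $y_{\lambda_i}$ when the parent starts its last iteration.

In that iteration $j=0$, so $x$ is the parent's input node. Advance the *aux* atom together with the inlined call. The goal for the base case needs only this last part. All these relations are *LA*-definable, and Lemma 3 applies. □

*Proof of Theorem 5.* (1) With integers coded by sign and magnitude, $f$ is primitive recursive. Hence it is computed by a LOOP program (Meyer and Ritchie 1967). Implement each loop with a private counter that is decreased while it is positive. The resulting program, which we call *eval*, terminates from every state.

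(2) On input $(x,P)$, the program runs *eval* on $x$ and saves the result. It then runs *eval* on each child of $x$, and *aux* on $x$. If these results satisfy the clause for $x$, it returns the saved value, and otherwise it loops forever. On inputs satisfying the precondition the test succeeds, so the program terminates and computes $f$.

For a goal, align the parent's call of *eval* on the $i$-th child with the first call in that child's own run. Align its call of *aux* with the *aux* atom. Then complete the parent's run, followed by those of the children. Aligned calls have equal states, and saved values never change. So, if all the runs return, their results are the values that passed the parent's test. Lemma 3 applies. □
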